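# SHARP SPECTRAL STABILITY FOR SEMI-DISCRETE OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dual Hessian of semi-discrete optimal transport is a graph Laplacian whose small eigenvalues govern stochastic gradient descent (SGD). Its entries are unstable: a small change in the transport potential can create cells, remove edges, and produce arbitrarily large weights. We prove that its spectrum is stable nonetheless. For a log-concave source, every reciprocal eigenvalue of the mass-normalized Hessian changes by at most twice the oscillation of the change in potential. The two potentials may have different sites and different numbers of cells, and the bound does not depend on dimension, cell masses, or site separation. We also determine its exact range of validity. For a positive continuous density $f$ on a convex domain in $\mathbb R^d$, the best constant is always at least two, and it equals two if and only if $f^{-1/(d+1)}$ is convex. Consequences include restricted strong convexity with the true spectral gap, local SGD schedules with convergence guarantees, and Monte Carlo eigenvalue bounds that hold along an entire optimization path.

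## 1 INTRODUCTION

Semi-discrete optimal transport (OT) divides a continuous distribution into cells of prescribed mass, one for each target site. For quadratic cost, the cells are the linearity regions of a piecewise affine convex potential, which is found by minimizing a convex dual energy. The Hessian of this energy is the Laplacian of the cell adjacency graph.

The main difficulty in using this Hessian is its irregularity. Its weights blow up when sites approach each other, and its graph changes as the potential moves. We show that the low spectrum is insensitive to these effects. Normalize the Hessian by the cell masses, and let $\tau_1\ge\tau_2\ge\cdots$ be the reciprocals of its positive eigenvalues, followed by zeros. For every log-concave source and any two piecewise affine convex potentials,

$$|\tau_j(\phi)-\tau_j(\psi)|\le 2\operatorname{osc}(\phi-\psi)\qquad\text{for every }j, \tag{1}$$

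where $\operatorname{osc}=\sup-\inf$ on the source domain. We also identify exactly which sources satisfy (1).

**Geometric background.** The variational description of the cells is due to Aurenhammer et al. (1998) and Gu et al. (2016). Kitagawa et al. (2019) bound the spectral gap below by a multiple of the cube of the smallest cell mass. They also prove Hölder continuity of the Hessian, with constants that depend on the sites and on a mass floor. The variance inequalities of Delalande & Mérigot (2023) and Letrouit & Mérigot (2026) give stronger lower bounds in terms of diameters. These worst-case bounds do not locate the eigenvalues of a given problem.

**Spectra and the choice of step size.** SGD is a standard solver in high dimension (Genevay et al., 2016; Genans et al., 2025; Mousavi-Hosseini et al., 2026). Our starting point is Anonymous (2026), who ask what features of the source and targets determine its step-size constants. They prove a gap bound linear in the smallest mass and an explicit restricted strong convexity (RSC) inequality. In their twelve-site quadratic example, the RSC constant is $0.00636$ and the true gap is $0.818$. They therefore choose steps from sampled spectra, and they note that these spectra have no guarantee along the optimization path. Inequality (1) supplies such a guarantee for the gap.

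Our proof interpolates linearly between the two potentials. In the interior of this segment the cells stay fixed, and only the edge weights vary. We express the derivative of an eigenvalue as a second variation of cell moments, then bound that variation by a Brunn–Minkowski inequality. The converse follows by localizing to line segments.

**Contributions.** For quadratic cost, we prove the following.

- **A sharp perturbation theorem and its converse.** Inequality (1) holds if and only if $f^{-1/(d+1)}$ is convex, and no source admits a constant below two (Theorem 3.1). The inverse Hessian also obeys a dimension-free estimate (Theorem 3.2).
- **The role of the targets.** On bounded domains, a subset of sites of size independent of the number of targets determines every $\tau_j$ to a prescribed accuracy. The limiting spectrum depends only on the weak limit of the targets (Corollary 3.3 and Theorem 3.4).
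- **RSC with the true gap.** We prove a global inequality, valid at empty cells, whose constant is exact at the optimum. It yields a local SGD schedule with a convergence guarantee (Section 4).
- **Certified sampled spectra.** For log-concave sources, an estimator with bandwidth $\delta$ has smoothing bias at most $2\delta$. One sample gives simultaneous bounds at all potentials (Theorem 5.1).

Section 2 fixes notation and Section 3 states the stability results. Sections 4 and 5 treat SGD and sampling. Appendix A contains the remaining proofs, and Appendix B discusses related work.

## 2 SEMI-DISCRETE OPTIMAL TRANSPORT

**Assumption 2.1.** The domain $\Omega\subset\mathbb R^d$ is open and convex, possibly unbounded. The source $\mu=f(x)\,dx$ has a positive continuous probability density on $\Omega$, with finite integral over every hyperplane section.

The additional condition in our main theorem is

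$$f^{-1/(d+1)}\ \text{ is convex on }\Omega. \tag{B}$$

It holds for every log-concave density, including Gaussian and uniform densities. It also holds for Student densities with at least one degree of freedom, including the Cauchy density. By Borell (1975), (B) implies

$$\mu\Big(\frac{K+K'}2\Big)\ge\frac{2}{1/\mu(K)+1/\mu(K')} \tag{2}$$

for convex sets $K,K'\subset\Omega$ of positive mass.

**The dual energy and its cells.** For distinct sites $y_1,\dots,y_k$ and heights $h\in\mathbb R^k$, set

$$\ell_i(x)=\langle x,y_i\rangle+h_i,\qquad \phi_h=\max_i\ell_i,\qquad W_i=\{x\in\Omega:\ell_i(x)=\phi_h(x)\},\qquad p_i(h)=\mu(W_i).$$

We call any function of the form $\phi_h$ an *envelope*. Given $k\ge2$ positive target masses $\nu_i$ with sum one, the dual energy is

$$E(h)=\int(\phi_h-\phi_{\mathbf 0})\,d\mu-\langle\nu,h\rangle .$$

Its gradient is $p(h)-\nu$. It has a unique minimizer $h^*$ in $H_0=\{h:\sum_ih_i=0\}$. We write $\nu_{\min}=\min_i\nu_i$.

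**The Hessian and its relaxation times.** Discard the planes whose cells have zero mass, and suppose that $m$ cells remain. Define $P=\operatorname{diag}(p_i)$ and the Laplacian $L$ by

$$v^\top Lv=\sum_{i<j}w_{ij}(v_i-v_j)^2,\qquad w_{ij}=\frac1{\|y_i-y_j\|}\int_{W_i\cap W_j}f\,d\mathcal H^{d-1}. \tag{3}$$

If no plane was discarded, $L=\nabla^2E(h)$. The graph is connected, because a generic segment between two cells crosses only interfaces of positive area. Hence $P^{-1}L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$. The *relaxation times* of the envelope are

$$\tau_j(\phi)=1/\lambda_{j+1}\quad(j<m),\qquad \tau_j(\phi)=0\quad(j\ge m).$$

We abbreviate $\tau_j(\phi_h)$ to $\tau_j(h)$. The number $\tau_1$ is the best constant in $\operatorname{Var}_p(v)\le\tau_1\,v^\top Lv$. For equal target masses, the positive eigenvalues of $\nabla^2E(h^*)$ are exactly $1/(k\tau_j(h^*))$, $j<k$.

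**The inverse Hessian.** To compare different diagrams, identify a vector $v$ with the function equal to $v_i$ on $W_i$. For $z\in L^2(\mu)$, let $G_\phi z$ be the mean-zero solution $v$ of $(Lv)_i=\int_{W_i}(z-\int z\,d\mu)\,d\mu$. This operator is self-adjoint and nonnegative, and its nonzero eigenvalues are the positive $\tau_j(\phi)$. For mean-zero $z$,

$$\langle z,G_\phi z\rangle_\mu=\max_v\{2\langle z,v\rangle_\mu-v^\top Lv\}. \tag{4}$$

**A one-dimensional example.** Take the uniform source on $(-1,1)$, $\phi=|x|$, and $\psi=|x|+t(\delta-|x|)_+$ with $0<t,\delta<1$. Then $\tau_1(\phi)=1$ and $\operatorname{osc}(\phi-\psi)=t\delta$. The envelope $\psi$ has four cells, with two new edges of weight $1/(2t)$. The relaxation times of its odd eigenvectors solve

$$\tau^2-(1-t\delta)\tau+t(1-t)\delta(1-\delta)=0,$$

and the remaining one is $t\delta(1-\delta)$. As $t,\delta\to0$, the new weights diverge, while $\tau_1(\psi)=1-(2+o(1))t\delta$.

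## 3 SPECTRAL STABILITY

### 3.1 The sharp constant

Let $C_\mu\in[0,\infty]$ be the smallest constant such that

$$|\tau_j(\phi)-\tau_j(\psi)|\le C_\mu\operatorname{osc}(\phi-\psi) \tag{5}$$

for all $j\ge1$ and all envelopes $\phi,\psi$ whose difference is bounded on $\Omega$.

**Theorem 3.1 (Sharp spectral stability).** *Under Assumption 2.1, $C_\mu\ge2$. Moreover, $C_\mu=2$ if and only if (B) holds.*

For fixed sites, $\min_i(g_i-h_i)\le\phi_g-\phi_h\le\max_i(g_i-h_i)$. Thus (B) gives

$$|\tau_j(g)-\tau_j(h)|\le2\operatorname{osc}(g-h)\qquad\text{for all }g,h\in\mathbb R^k, \tag{6}$$

even when $\Omega$ is unbounded or some cells are empty.

*Proof outline.* Put $\xi=\psi-\phi$ and normalize it so that $0\le\xi\le\varepsilon$. Let $v$ be an eigenvector for $\phi+t\xi$, with eigenvalue $\lambda$ and $v^\top Pv=1$. Move the heights by $sv$, and integrate each affine piece of $\xi$ over its moving cell. The second derivative in $s$ of the sum of these integrals is $d\lambda/dt$. Applying (2) within each cell gives

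$$\frac{d\lambda}{dt}\le2\lambda\sum_{i<j}w_{ij}\bar\xi_{ij}(v_i-v_j)^2\le2\varepsilon\lambda^2,$$

where $\bar\xi_{ij}$ is an average of $\xi$ over the interface. By symmetry, $1/\lambda$ is $2\varepsilon$-Lipschitz in $t$. Appendices A.2 and A.3 give the details, and Appendix A.4 proves the converse.

The same argument controls the whole inverse Hessian, and hence its spectral subspaces.

**Theorem 3.2 (Stability of the inverse Hessian).** *Assume (B), and let $\varepsilon=\operatorname{osc}(\phi-\psi)$. For every $z\in L^2(\mu)$,*

$$\big|\langle z,G_\phi z\rangle_\mu^{1/2}-\langle z,G_\psi z\rangle_\mu^{1/2}\big|\le6\sqrt\varepsilon\,\|z\|_{L^2(\mu)}.$$

*In particular, $\|G_\phi-G_\psi\|\le6\sqrt\varepsilon\,\big(\sqrt{\tau_1(\phi)}+\sqrt{\tau_1(\psi)}\big)$.*

The square root is necessary. With two cells on an interval, moving the interface by $\varepsilon$ changes the eigenfunction by order $\sqrt\varepsilon$ in $L^2(\mu)$.

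### 3.2 Which properties of the targets matter?

An envelope with at most $m$ planes has $\tau_m=0$. Theorem 3.1 therefore turns polyhedral approximation into eigenvalue bounds.

**Corollary 3.3 (Few sites determine the low spectrum).** *Assume (B). Suppose that $\Omega$ lies in a ball of radius $R_X$ and the sites of $\phi$ lie in a ball of radius $R_Y$. Then $\tau_1(\phi)\le2\operatorname{diam}(\Omega)R_Y$. For every $m\ge2$, at most $m$ of the planes of $\phi$ form an envelope $\psi$ with*

$$\sup_j|\tau_j(\phi)-\tau_j(\psi)|\le\frac{8R_XR_Y}{(m^{1/d}-1)^2}.$$

*The right side also bounds $\tau_m(\phi)$.*

The first assertion is (1) with $\psi$ affine. For sources satisfying (B), this special case already implies the eigenvalue bound of Anonymous (2026, Proposition 4.2).

Outside (B), a Lipschitz estimate can fail completely. Appendix A.4 shows that $C_\mu<\infty$ forces $f$ to be locally Lipschitz along every line, so Hölder continuity is not enough. Continuity of the spectrum does survive.

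**Theorem 3.4 (Continuous densities).** *Let $\Omega$ be bounded, and let $f$ extend to a positive continuous function on $\overline\Omega$. If $\phi_n,\psi_n$ are envelopes with uniformly bounded oscillation and $\operatorname{osc}(\phi_n-\psi_n)\to0$, then $\|G_{\phi_n}-G_{\psi_n}\|\to0$.*

*Consequently, let finitely supported targets in a fixed ball converge weakly to a probability measure $\nu_\infty$. Their relaxation times at the optimum converge, uniformly in $j$, to limits that depend only on $\mu$ and $\nu_\infty$.*

For example, take the uniform source on $(0,1)$ and equal masses. The sites $(i-\frac12)/k$ give the Hessian gap $4k\sin^2(\pi/2k)$. The gap is therefore $(\pi^2+o(1))/k$ for every sequence of asymptotically equidistributed sites in $(0,1)$, however closely they cluster.

## 4 SGD CONSTANTS FROM THE TRUE SPECTRUM

### 4.1 Restricted strong convexity

The next inequality converts the gap at one point into a statement about all other points. Its form parallels the gradient inequality for self-concordant functions (Nesterov & Nemirovskii, 1994), with oscillation in place of the local norm.

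**Theorem 4.1 (RSC with the true gap).** *Assume (B). For all $g,h\in\mathbb R^k$,*

$$\operatorname{Var}_{p(h)}(g-h)\le\big(\tau_1(h)+2\operatorname{osc}(g-h)\big)\,\langle p(g)-p(h),g-h\rangle. \tag{7}$$

*In particular, for every $h\in H_0$,*

$$\langle\nabla E(h),h-h^*\rangle\ge\frac{\nu_{\min}}{\tau_1(h^*)+2\operatorname{osc}(h-h^*)}\,\|h-h^*\|^2. \tag{8}$$

*Proof.* By Appendix A.1, we may assume the hypotheses of Lemma A.1 on the source. Put $u=g-h$, $D=\operatorname{osc}(u)$, $h_t=h+tu$, and

$$V(t)=\operatorname{Var}_{p(h_t)}(u),\qquad M(t)=\langle p(h_t)-p(h),u\rangle.$$

Both functions are continuous. The times at which a given cell has positive mass form an interval, since its strict defining inequalities are linear in $(x,t)$. Away from finitely many times, we can therefore delete the empty cells and use $\dot p=Lu$. With $\bar u=\langle p(h_t),u\rangle$, this gives

$$M'=u^\top Lu,\qquad V'=\sum_{i<j}w_{ij}(u_i-u_j)^2(u_i+u_j-2\bar u)\ge-2DM'.$$

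Thus $V+2DM$ is nondecreasing. By (6), we also have $V\le(\tau_1(h)+2Dt)M'$. Hence

$$V(0)\le V(t)+2DM(t)\le\frac d{dt}\big[(\tau_1(h)+2Dt)M(t)\big].$$

Integration proves (7). For (8), take the base point $h^*$ and use $\operatorname{Var}_\nu(u)\ge\nu_{\min}\|u\|^2$ on $H_0$. □

For equal masses, the constant in (8) tends to the smallest positive Hessian eigenvalue as $h\to h^*$. No larger limit is possible. The constant stays within a factor two of that eigenvalue whenever $\operatorname{osc}(h-h^*)\le\tau_1(h^*)/2$.

### 4.2 A validated local schedule

To use (8), an algorithm needs a region that contains $h^*$. The current mass errors provide one.

**Proposition 4.2 (Locating the optimum).** *Assume (B). Suppose that $r=\max_i|p_i(h)/\nu_i-1|<1/2$, and set $\kappa=4r\,(2+\log(2/\nu_{\min}))$. Then*

$$\operatorname{osc}(h-h^*)\le\tfrac12(e^\kappa-1)\,\tau_1(h).$$

**Corollary 4.3 (SGD from one spectral measurement).** *Assume (B), and let $\nabla E$ be $\beta$-Lipschitz. Let $h_0\in H_0$ satisfy the hypothesis of Proposition 4.2, and let $\bar\tau\ge\tau_1(h_0)$. Set*

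$$R=\tfrac12(e^\kappa-1)\bar\tau,\qquad a=\frac{\nu_{\min}}{(4e^\kappa-3)\bar\tau},\qquad s=\frac{4\beta}a.$$

*Run SGD from $h_0$ with batch size $B$ and steps $2/[a(t+s)]$. After each step, clip $h-h_0$ to $[-R,R]^k$ and center it. The average $\bar h_T$ of the first $T$ iterates, with weights $t+s-1$, satisfies*

$$\mathbb E[E(\bar h_T)-E(h^*)]\le\frac{32\beta^2kR^2}{aT^2}+\frac8{aBT}.$$

*Proof.* This is Algorithm 1 of Anonymous (2026) in the variable $h-h_0$. Their Theorem 3.3 gives the stated bound under two conditions. The first is $\|h^*-h_0\|_\infty\le R$. The second is $\langle\nabla E(h),h-h^*\rangle\ge a\|h-h^*\|^2$ for all $h\in H_0$ with $\operatorname{osc}(h-h_0)\le2R$.

Proposition 4.2 gives $\operatorname{osc}(h^*-h_0)\le R$, which implies the first condition. On the stated region, $\operatorname{osc}(h-h^*)\le3R$, and (6) gives $\tau_1(h^*)\le\bar\tau+2R$. The denominator in (8) is therefore at most $\bar\tau+8R=(4e^\kappa-3)\bar\tau$. □

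For equal masses, $a$ is within a factor $1+o(1)$ of the true gap when $r\log k\to0$ and $\bar\tau/\tau_1(h_0)\to1$. The next section supplies $\bar\tau$.

## 5 MONTE CARLO SPECTRA WITH GUARANTEES

Anonymous (2026) estimate interface weights by counting samples whose two best scores differ by less than a bandwidth $\delta$. The bias of this estimator is not uniform over targets. For $k$ equally spaced Voronoi cells in $(0,1)$ and $\delta>k^{-2}$, it assigns an interior edge the expected weight $1/(2k\delta)$, whereas the true weight is $k$.

We use all scores within $\delta$ of the maximum. Perturb the scores $\ell_i(x)$ by independent uniform variables on $(0,\delta)$, as in perturbed optimizers (Berthet et al., 2020). With $F(t)=\min\{1,\max\{0,t/\delta\}\}$, the winning probabilities and their Jacobian in $h$ are

$$\begin{aligned}\pi_i(x)&=\int F'(t-\ell_i(x))\prod_{l\ne i}F(t-\ell_l(x))\,dt,\\ \Lambda_{ij}(x)&=-\int F'(t-\ell_i(x))F'(t-\ell_j(x))\prod_{l\ne i,j}F(t-\ell_l(x))\,dt\qquad(i\ne j),\end{aligned} \tag{9}$$

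where $\Lambda$ has zero row sums. The integrands are piecewise polynomials in one variable.

Let $\widehat P$ and $\widehat L$ be the averages of $\operatorname{diag}\pi(X)$ and $\Lambda(X)$ over $N$ independent source samples. Define $\widehat\tau_j$ from $\widehat P^{-1}\widehat L$ as in Section 2.

**Theorem 5.1 (Certified sampled spectra).** *Let $f$ be log-concave. Fix $h$, $\delta>0$ and $\theta,\eta\in(0,1)$. Suppose that $q=\min_i\mathbb E\pi_i(X)>0$ and*

$$N\ge\frac{6\,(2+\tau_1(h)/\delta)}{q\,\theta^2}\log\frac{4k}\eta.$$

*With probability at least $1-\eta$, the sampled graph is connected and, simultaneously for all $j$ and all $g\in\mathbb R^k$,*

$$\frac{1-\theta}{1+\theta}\widehat\tau_j-2\delta-2\operatorname{osc}(g-h)\ \le\ \tau_j(g)\ \le\ \frac{1+\theta}{1-\theta}\widehat\tau_j+2\delta+2\operatorname{osc}(g-h).$$

The proof regards the perturbed scores as a transport problem in dimension $d+k$. It is therefore essential that the constant in (1) does not depend on dimension.

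If $q$ is of order $1/k$ and $\delta$ is of order $\theta\tau_1(h)$, then $O(k\theta^{-3}\log(k/\eta))$ samples give the gap to relative error $O(\theta)$. In all cases $q\ge\min_ip_i(h)/k$, because the best site still wins when its perturbation is the largest.

## 6 CONCLUSION AND LIMITATIONS

The reciprocal spectrum of the normalized OT Hessian is 2-Lipschitz in the potential exactly when $f^{-1/(d+1)}$ is convex. For such sources, one spectral measurement gives an RSC constant on a whole region, including configurations with empty cells.

The error in (1) is additive, so it is most informative at the low end of the spectrum. It does not improve the smoothness constant $\beta$, which still enters Corollary 4.3. Theorem 5.1 requires log-concavity, and its sample size depends on the smallest smoothed mass. We have not tested the estimator numerically. We also do not know whether $C_\mu$ is finite for every smooth positive density on a convex body.

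## A COMPLETE PROOFS

### A.1 Cell derivatives and truncation

The following formula is standard; compare Kitagawa et al. (2019, Theorem 1.3).

**Lemma A.1.** *Suppose that $\Omega$ is bounded, that $f$ and $\zeta$ are continuous on $\overline\Omega$, and that all cells of $h$ have positive mass. Near $h$, the integrals of $\zeta f$ over interfaces are continuous in the heights, and its integrals over cells are $C^1$. Moreover,*

$$\frac d{ds}\int_{W_i(h+sv)}\zeta\,d\mu=\sum_{j\ne i}\frac{v_i-v_j}{\|y_i-y_j\|}\int_{(W_i\cap W_j)(h+sv)}\zeta f\,d\mathcal H^{d-1}. \tag{10}$$

*Proof.* The hyperplane $\{\ell_i=\ell_j\}$ separates two cells of positive mass, so it meets $\Omega$. Its intersection with $\partial\Omega$ is then $\mathcal H^{d-1}$-null. No third plane agrees with $\ell_i$ on the whole hyperplane: the three slopes would be collinear, and the middle cell would have zero mass.

When the heights converge to $h$, the indicator of the translated interface therefore converges almost everywhere. Dominated convergence gives continuity. For $j\ne i$, changing $h_j$ moves only one constraint of $W_i$, so Fubini's theorem gives that partial derivative. Invariance under a common shift of the heights gives the derivative in $h_i$. □

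**Truncation.** Exhaust $\Omega$ by increasing bounded open convex sets $\Omega_n$ with $\overline{\Omega_n}\subset\Omega$. The normalized restrictions of $\mu$ inherit (B) and log-concavity, and oscillations do not increase. For a fixed envelope, every cell of positive mass eventually has positive mass in $\Omega_n$, and all masses and weights converge. Hence $\tau_j$ and $\langle z,G_\phi z\rangle_\mu$ converge. It suffices to prove (1), Theorem 3.2 and (7) for sources as in Lemma A.1.

### A.2 The derivative of the Laplacian

In this subsection and the next, the source is as in Lemma A.1 and satisfies (B). The first lemma uses the quantile parametrization of Henstock & Macbeath (1953).

**Lemma A.2 (Moment inequality).** *Let $K_-,K_0,K_+\subset\Omega$ be convex sets with positive masses $p_-,p_0,p_+$ and $(K_-+K_+)/2\subset K_0$. Let $\zeta$ be affine and nonnegative on $K_0$. Write $M_-,M_0,M_+$ for its $\mu$-integrals over the three sets. Then*

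$$\frac{M_+-M_0}{p_+}+\frac{M_--M_0}{p_-}\le0. \tag{11}$$

*Proof.* Set $H=2/(1/p_++1/p_-)$. By (2), $H\le p_0$. Let $q_\pm$ be the decreasing quantile functions of $\zeta$ under the normalized restrictions of $\mu$ to $K_\pm$. Thus, for $0<u<1$,

$$\mu(K_\pm\cap\{\zeta\ge q_\pm(u)\})\ge up_\pm,\qquad\int_0^1q_\pm=M_\pm/p_\pm.$$

Put $q=(q_++q_-)/2$. The Minkowski midpoint of these two convex sets lies in $K_0\cap\{\zeta\ge q(u)\}$, which therefore has mass at least $uH$ by (2).

The decreasing rearrangement $\zeta^*$ of $\zeta$ on $(K_0,\mu)$ thus satisfies $\zeta^*(uH)\ge q(u)$ for almost every $u$. Since $\zeta^*\ge0$,

$$M_0\ge\int_0^H\zeta^*\ge H\int_0^1q=\frac H2\Big(\frac{M_+}{p_+}+\frac{M_-}{p_-}\Big).$$

Multiplying by $2/H$ gives (11). □

**A path with fixed cells.** Let $\xi=\psi-\phi$. After adding a constant to $\psi$, assume $0\le\xi\le\varepsilon$. For $0<t<1$, the cells of $\phi+t\xi=(1-t)\phi+t\psi$ are the positive-mass intersections of a cell of $\phi$ with a cell of $\psi$. They do not depend on $t$, and neither does $P$.

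Across an interface $e$, the gradients of $\phi$ and $\psi$ jump by nonnegative multiples $\alpha_e,\alpha'_e$ of the same unit normal, with $\alpha_e+\alpha_e'>0$. Writing $\sigma_e=\int_ef\,d\mathcal H^{d-1}$ and using dots for derivatives in $t$, we have

$$w_e(t)=\frac{\sigma_e}{(1-t)\alpha_e+t\alpha'_e},\qquad\dot w_e=-\gamma_ew_e,\qquad\gamma_e=\frac{\alpha'_e-\alpha_e}{(1-t)\alpha_e+t\alpha'_e}. \tag{12}$$

In particular, $|\gamma_e|\le1/\omega$, where $\omega=\min\{t,1-t\}$. Write $L_t$ and $G_t$ for the operators of $\phi+t\xi$.

**Endpoints.** We claim that $G_t\to G_\phi$ as $t\downarrow0$. The edges with $\alpha_e=0$ connect the subcells of each cell of $\phi$, and their weights tend to infinity. The other weights converge, and their sums over each interface of $\phi$ converge to the weights of $\phi$.

Testing (4) with vectors constant on the cells of $\phi$ gives $\liminf\langle z,G_tz\rangle_\mu\ge\langle z,G_\phi z\rangle_\mu$. Conversely, the mean-zero maximizers in (4) are bounded and have bounded energy, because the graph is connected and its weights are bounded below. Their limit points are therefore constant on the cells of $\phi$. Dropping the edges with $\alpha_e=0$ gives the reverse inequality for the upper limit.

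All these operators act through one finite-dimensional space, so they converge in norm. Similarly, $G_t\to G_\psi$ as $t\uparrow1$. Neither (12) nor this endpoint argument uses (B).

**Proposition A.3.** *For $0<t<1$, every vector $v$, and $z=P^{-1}L_tv$,*

$$|v^\top\dot L_tv|\le2\varepsilon\,(v^\top L_tv)^{1/2}(z^\top L_tz)^{1/2}. \tag{13}$$

*Proof.* Fix $t$. Let $\ell_i$ and $\xi_i$ be the affine functions equal to $\phi+t\xi$ and $\xi$ on cell $i$, and let $y_i=\nabla\ell_i$. For small $|s|$, let $W_i(s)$ be the cells of $\max_i(\ell_i+sv_i)$. Define

$$p_i(s)=\mu(W_i(s)),\qquad M_i(s)=\int_{W_i(s)}\xi_i\,d\mu,\qquad M=\sum_iM_i.$$

*The second variation of $M$.* By (10),

$$M'(s)=\sum_{i<j}\frac{v_i-v_j}{\|y_i-y_j\|}\int_{W_i(s)\cap W_j(s)}(\xi_i-\xi_j)f\,d\mathcal H^{d-1}.$$

Suppose first that $i,j$ share an interface $e$ at $s=0$. The affine functions $\xi_i-\xi_j$ and $\ell_i-\ell_j$ both vanish on it. Comparing their gradients gives $\xi_i-\xi_j=\gamma_e(\ell_i-\ell_j)$. On the moving interface, this equals $-s\gamma_e(v_i-v_j)$.

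For every other pair, the interface area tends to zero by Lemma A.1. Its integrand is $O(|s|)$, as we now check. Let $\phi_i,\psi_i$ be the affine pieces of $\phi,\psi$ on cell $i$. On $W_i(s)$,

$$(1-t)(\phi-\phi_i)+t(\psi-\psi_i)=\phi+t\xi-\ell_i\le|s|\operatorname{osc}(v).$$

Both differences on the left are nonnegative, so $|\xi-\xi_i|\le|s|\operatorname{osc}(v)/\omega$ on $W_i(s)$. Hence $\xi_i-\xi_j=O(|s|)$ on the interface, and such a pair contributes $o(s)$.

By (12), it follows that $M'(s)=s\,v^\top\dot L_tv+o(s)$. Therefore

$$M(s)+M(-s)-2M(0)=s^2\,v^\top\dot L_tv+o(s^2). \tag{14}$$

*The bound within each cell.* The defining inequalities of the cells give $(W_i(s)+W_i(-s))/2\subset W_i(0)$. Also, $\xi_i\ge0$ on $W_i(0)$. Thus Lemma A.2 applies.

By (10), $p_i'(0)/p_i(0)=z_i$, so $p_i(0)/p_i(\pm s)=1\mp sz_i+o(s)$. Multiplying (11) by $p_i(0)$ gives

$$M_i(s)+M_i(-s)-2M_i(0)\le2s^2z_iM_i'(0)+o(s^2).$$

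Again by (10), $M_i'(0)=\sum_jw_{ij}\bar\xi_{ij}(v_i-v_j)$, where $\bar\xi_{ij}=\bar\xi_{ji}\in[0,\varepsilon]$ is the $f$-weighted mean of $\xi$ on the interface. Summing over $i$ and using (14), we obtain

$$v^\top\dot L_tv\le2\sum_{i<j}w_{ij}\bar\xi_{ij}(v_i-v_j)(z_i-z_j).$$

Cauchy–Schwarz bounds this by the right side of (13). Reversing the path replaces $\xi$ by $\varepsilon-\xi$ and $\dot L_t$ by $-\dot L_t$, which gives the other sign. □

### A.3 Sufficiency in Theorem 3.1 and proof of Theorem 3.2

**Eigenvalues.** The symmetric matrix $P^{-1/2}L_tP^{-1/2}$ is analytic on $(0,1)$, and its kernel is one-dimensional. By Rellich's theorem (Kato, 1976, Chapter II), its eigenvalues and eigenvectors admit analytic parametrizations.

Take a positive branch with $L_tv=\lambda Pv$ and $v^\top Pv=1$. Then $\dot\lambda=v^\top\dot L_tv$ and $z=\lambda v$, so (13) gives $|\dot\lambda|\le2\varepsilon\lambda^2$. Each reciprocal $1/\lambda$ is therefore $2\varepsilon$-Lipschitz. Sorting preserves this bound. Norm convergence of $G_t$ at the endpoints proves (1). □

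**The inverse.** We may assume $\varepsilon>0$. Projecting $z$ onto the mean-zero functions constant on the common cells preserves $\langle z,G_tz\rangle_\mu$ and does not increase the norm. So take $z$ in this space with norm one, and put $S(t)=\langle z,G_tz\rangle_\mu^{1/2}$.

On this space, $\langle u,\dot G_tu'\rangle_\mu=-(G_tu)^\top\dot L_t(G_tu')$. Inequality (13) and the bound $|\gamma_e|\le1/\omega$ give

$$|\langle u,\dot G_tu\rangle_\mu|\le2\varepsilon\|G_t^{1/2}u\|\,\|G_t^{-1/2}u\|,\qquad|\langle u,\dot G_tu'\rangle_\mu|\le\omega^{-1}\|G_t^{1/2}u\|\,\|G_t^{1/2}u'\|.$$

At a fixed $t$, split $z=z_++z_-$ according to whether the eigenvalues of $G_t$ exceed $\varepsilon\omega$. Then $\|G_t^{-1/2}z_+\|\le(\varepsilon\omega)^{-1/2}$, $\|G_t^{1/2}z_-\|\le(\varepsilon\omega)^{1/2}$, and $\|G_t^{1/2}z_+\|\le S$. Hence

$$|2SS'|\le|\langle z_+,\dot G_tz_+\rangle_\mu|+|\langle z_-,\dot G_t(z+z_+)\rangle_\mu|\le4S\sqrt{\varepsilon/\omega}.$$

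Since $\int_0^1\omega^{-1/2}dt=2\sqrt2$, we get $|S(1)-S(0)|\le4\sqrt{2\varepsilon}\le6\sqrt\varepsilon$. Taking the difference of squares gives the operator bound. □

### A.4 Necessity and sharpness in Theorem 3.1

We now use only Assumption 2.1. Suppose that $C=C_\mu$ is finite.

**Step 1: restriction to polytopes.** Let $K\subset\Omega$ be a compact polytope with nonempty interior. Write $K=\{\chi=0\}$, where $\chi$ is the maximum of zero and finitely many affine functions. Let $\tau_j^K$ denote relaxation times for the normalized restriction of $\mu$ to $K$. We claim that

$$|\tau_j^K(\phi)-\tau_j^K(\psi)|\le C\varepsilon,\qquad\varepsilon=\operatorname{osc}_\Omega(\phi-\psi). \tag{15}$$

Consider the envelopes $(1-t)\phi+t\psi+N\chi$ for $0<t<1$ and $N>0$. Their cells are fixed. By (5), their relaxation times are $C\varepsilon$-Lipschitz in $t$.

As $N\to\infty$, the weights between different cells of $\chi$ tend to zero, and the other weights do not change. Thus $P^{-1}L$ converges to a block diagonal matrix, with one connected block for each cell of $\chi$. The ordered reciprocals of its positive eigenvalues are still $C\varepsilon$-Lipschitz.

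One block is the matrix of $(1-t)\phi+t\psi$ on $K$. Each of its positive relaxation times is locally Lipschitz in $t$, and at every $t$ it equals one of those finitely many ordered reciprocals. At almost every $t$, its derivative therefore equals the derivative of one of them. Integration and the endpoint argument of Appendix A.2 prove (15).

**Step 2: restriction to segments.** Choose orthonormal coordinates in which a given segment in $\Omega$ is $I\times\{0\}$, with $I$ a compact interval. Let $\alpha$ be a positive affine function on $I$. For small $\eta>0$, apply (15) to

$$K_\eta=\{(x,x'):x\in I,\ \|x'\|_\infty\le\eta\alpha(x)\}$$

and to envelopes that depend only on $x$. Their masses and weights are those of the marginal density. After division by $(2\eta)^{d-1}$, which does not affect $P^{-1}L$, this density converges uniformly to

$$\rho(x)=f(x,0)\,\alpha(x)^{d-1}.$$

Thus the one-dimensional relaxation times for $\rho$, on $I$ or any subinterval, satisfy

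$$|\tau_j(\phi)-\tau_j(\psi)|\le C\operatorname{osc}_{\mathbb R}(\phi-\psi). \tag{16}$$

**Step 3: a three-cell test.** Let $F$ be a primitive of $\rho$, and fix $x_1<x_2$ in the interior of $I$. Choose $\Phi_0=c_0+c_1F$ equal to $\sqrt\rho$ at both points. Choose $x_0<x_1$ and $x_3>x_2$ in $I$ so that $\Phi_0>0$ on $[x_0,x_3]$. We work on this interval.

Let $\Phi$ be the continuous function that equals $\Phi_0$ on $[x_1,x_2]$, vanishes at $x_0$ and $x_3$, and is affine in $F$ on each outer interval. Then $v=-\Phi'/\rho$ has $\rho$-mean zero and is constant on each of the three intervals. Its values satisfy $v_1<v_2<v_3$, because $\Phi_0$ is positive at $x_0$ and $x_3$.

Let $\phi$ be the envelope whose slope jumps by $\rho(x_i)(v_{i+1}-v_i)/\Phi(x_i)$ at $x_i$, for $i=1,2$. Then

$$w_{i,i+1}(v_{i+1}-v_i)=\Phi(x_i),\qquad(Lv)_i=\Phi(x_{i-1})-\Phi(x_i)=p_iv_i.$$

Hence $v$ is an eigenfunction of $G_\phi$ with eigenvalue one. This eigenvalue is simple, because the graph is a path.

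On a path, the right side of $Lv=b$ determines the flux through every edge. Thus, for any envelope $\psi$ and mean-zero $z$,

$$\langle z,G_\psi z\rangle_\rho=\int\frac1{\rho(x)}\Big(\int_{x_0}^xz\rho\Big)^2\,\psi''(dx).$$

In particular, $G_\psi$ is linear in $\psi$. For an envelope $\chi$, first-order perturbation theory shows that the eigenvalue of $G_{\phi+t\chi}$ near one is

$$1+t\int H\,d\chi''+o(t),\qquad H=\frac{\Phi^2}{Z\rho},\qquad Z=\int v^2\rho.$$

Every continuous piecewise affine $\xi$ with compact support in $(x_0,x_3)$ is a difference $\chi_1-\chi_0$ of envelopes. Apply (16) to $\phi+t\chi_1$ and $\phi+t\chi_0$, divide by $t$, and let $t\downarrow0$. This gives

$$\Big|\int H\,d\xi''\Big|\le C\operatorname{osc}(\xi).$$

Since $H$ is continuous, piecewise affine interpolation extends this bound to smooth compactly supported $\xi$. Therefore $H''$ is a finite signed measure on $(x_0,x_3)$. Testing with $0\le\xi\le1$ shows that its negative part has mass at most $C$.

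**Step 4: the two atoms.** Step 3 implies that $H$ is locally Lipschitz and differentiable outside a countable set. The same holds for $\rho=\Phi^2/(ZH)$ on $(x_1,x_2)$. Since these points were arbitrary, it holds throughout the interior of $I$.

Now repeat Step 3 with $x_1,x_2$ chosen to be differentiability points of $\rho$. At $x_i$, the function $H'$ jumps by $-2\Phi(x_i)(v_{i+1}-v_i)/Z$. These two negative atoms of $H''$ have total mass

$$\frac2Z\sum_{i=1}^2\Phi(x_i)(v_{i+1}-v_i)=\frac{2\,v^\top Lv}{v^\top Pv}=2.$$

This proves $C\ge2$.

If $C=2$, the atoms exhaust the negative part of $H''$, so $H$ is convex on $[x_1,x_2]$. It equals $1/Z$ at both endpoints. Hence $\Phi_0\le\sqrt\rho$ on $[x_1,x_2]$.

Write $\sqrt\rho=\Psi\circ F$. We have shown that $\Psi$ lies above its chords for a dense set of endpoints, so it is concave by continuity. Then $(\rho^{-1/2})'=-\Psi'\circ F$ almost everywhere, and this function is nondecreasing. Thus $\rho^{-1/2}$ is convex on $I$.

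**Step 5: returning to dimension $d$.** Let $u=f^{-1/(d+1)}$ on the segment, and choose $\alpha$ to be the affine function equal to $u$ at its endpoints. The convex function

$$\rho^{-1/2}=\alpha\,(u/\alpha)^{(d+1)/2}$$

equals $\alpha$ at the endpoints, so it is at most $\alpha$ throughout. Therefore $u\le\alpha$. The segment was arbitrary, which proves (B). □

### A.5 Proofs of Corollary 3.3 and Theorem 3.4

**Corollary 3.3.** Let $x_0,y_0$ be the centers of the two balls. Comparing $\phi$ with the affine envelope $\langle\cdot,y_0\rangle$ gives the bound on $\tau_1$.

For the second claim we use the approximation argument of Dudley (1974). To each pair $(x,i)$ with $x\in W_i$, associate the point $(x-x_0)/R_X+(y_i-y_0)/R_Y$, which has norm at most two. Select a maximal family of pairs whose points have mutual distances greater than $s=4/(m^{1/d}-1)$. Volume comparison bounds its size by $(1+4/s)^d=m$. Let $\psi$ be the envelope of the selected planes.

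For any $(x,i)$, take a selected pair $(x',i')$ whose point is within distance $s$. Using $\ell_i(x')\le\ell_{i'}(x')$ and $\langle a,b\rangle\le\|a+b\|^2/4$, we get

$$0\le\phi(x)-\psi(x)\le\ell_i(x)-\ell_{i'}(x)\le\langle x-x',y_i-y_{i'}\rangle\le R_XR_Ys^2/4.$$

Now apply (1), and note that $\tau_m(\psi)=0$. □

**Theorem 3.4.** We continue analytically from log-concave densities. For real $z\in L^2(dx)$ with $\int z\,dx=0$, set

$$b_i=\int_{W_i}z\,dx,\qquad Q_\phi(\rho;z)=b^\top L(\rho)^{-1}b.$$

Here $L(\rho)$ is the Laplacian (3) with density $\rho$, restricted to zero-sum vectors. For positive $\rho$, the quantity $Q_\phi$ is the quadratic form of the corresponding operator $G_\phi$ on $L^2(\rho\,dx)$, evaluated at $z/\rho$. It is decreasing and homogeneous of degree $-1$ in $\rho$.

Inequality (1) for the uniform source gives $Q_\phi(1;z)\le2\operatorname{osc}(\phi)\int z^2$. If $\rho$ is complex with $\operatorname{Re}\rho\ge c>0$, write $L(\rho)=A^{1/2}(I+\mathrm iS)A^{1/2}$, where $A=L(\operatorname{Re}\rho)$ and $S$ is real symmetric. Since $\|(I+\mathrm iS)^{-1}\|\le1$,

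$$|Q_\phi(\rho;z)|\le b^\top A^{-1}b\le2c^{-1}\operatorname{osc}(\phi)\int z^2. \tag{17}$$

Fix a real polynomial $V$, and set $\rho_s=\exp(-(1-s)\|x\|^2-sV)$. On a connected complex neighborhood of $[0,1]$, the real part of $\rho_s$ is bounded below by a positive constant. Let $z_n$ be any bounded sequence of test functions as above. By (17), the functions

$$s\longmapsto Q_{\phi_n}(\rho_s;z_n)-Q_{\psi_n}(\rho_s;z_n)$$

are holomorphic and uniformly bounded there. For small real $s\ge0$, the density $\rho_s$ is log-concave on $\Omega$, so these functions tend to zero by Theorem 3.2. Vitali's theorem gives convergence to zero at $s=1$.

For any $\eta>0$, choose $V$ with $e^{-\eta}f\le e^{-V}\le e^\eta f$. Replacing $e^{-V}$ by $f$ changes each $Q$ by a factor between $e^{-\eta}$ and $e^\eta$. Letting $\eta\to0$ and using (17) gives $Q_{\phi_n}(f;z_n)-Q_{\psi_n}(f;z_n)\to0$. Since $z_n$ was arbitrary, $\|G_{\phi_n}-G_{\psi_n}\|\to0$.

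For the last assertion, normalize the optimal envelopes to have mean zero. They are uniformly Lipschitz. Any uniform limit is convex, and its gradient transports $\mu$ to $\nu_\infty$, because the gradients converge almost everywhere. By Brenier (1991), this limit is unique, so the whole sequence converges uniformly. The first part shows that the inverse Hessians form a Cauchy sequence whose limit does not depend on the approximating targets. Weyl's eigenvalue inequality completes the proof. □

### A.6 Proof of Proposition 4.2

First take a source as in Lemma A.1, and assume $h\in H_0$. Let $h_t\in H_0$ solve the transport problem with masses $p_t=(1-t)p(h)+t\nu$. By the inverse function theorem, $h_t$ is $C^1$, and

$$P^{-1}L\dot h_t=z,\qquad z=P^{-1}(\nu-p(h)),$$

where $P$ and $L$ are evaluated at $h_t$. Since $p_t\ge\nu/2$, we have $\|z\|_\infty\le2r$. Also, $z$ has $p_t$-mean zero.

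The Markov semigroup $e^{-sP^{-1}L}$ contracts the maximum norm. On mean-zero vectors, it contracts $L^2(p_t)$ at rate $1/\tau_1(h_t)$. Thus

$$\|e^{-sP^{-1}L}z\|_\infty\le2r\min\big\{1,\ (2/\nu_{\min})^{1/2}e^{-s/\tau_1(h_t)}\big\}.$$

The integral of $e^{-sP^{-1}L}z$ over $s>0$ equals $\dot h_t$ up to a constant. Hence

$$\operatorname{osc}(\dot h_t)\le4r\,\tau_1(h_t)\big(1+\tfrac12\log(2/\nu_{\min})\big)=\tfrac\kappa2\,\tau_1(h_t).$$

Set $Z(t)=\tau_1(h)+2\int_0^t\operatorname{osc}(\dot h_u)\,du$. By (6), $\tau_1(h_t)\le Z(t)$, so $Z'\le\kappa Z$. Therefore

$$2\operatorname{osc}(h^*-h)\le Z(1)-Z(0)\le(e^\kappa-1)\tau_1(h).$$

For a general source, apply this bound to the truncations of Appendix A.1. Their mass maps converge uniformly to $p$, so their values of $r$ converge. Their minimizers are bounded by the estimate just proved, and every limit point solves $p(\cdot)=\nu$. The bound passes to the limit. □

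### A.7 Proof of Theorem 5.1

**Bias.** Equip $\Omega\times(0,\delta)^k$ with the product of $\mu$ and the uniform law. This source is log-concave. Consider the envelopes

$$\phi(x,u)=\max_i\ell_i(x),\qquad\psi(x,u)=\max_i\{\ell_i(x)+u_i\}.$$

By Fubini's theorem, $\phi$ has the same masses and weights as $\phi_h$. The mass matrix of $\psi$ is $P^\delta=\mathbb E\operatorname{diag}\pi(X)$. Its Laplacian is the Jacobian of these masses, namely $L^\delta=\mathbb E\Lambda(X)$; this follows from Lemma A.1 and truncation. Since $0\le\psi-\phi\le\delta$, Theorem 3.1 gives

$$|\tau_j(\psi)-\tau_j(h)|\le2\delta. \tag{18}$$

**Sampling error.** By (9) and $0\le F'\le1/\delta$,

$$\Lambda_{ii}(x)\le\frac1\delta\int\frac d{dt}\prod_{l\ne i}F(t-\ell_l(x))\,dt=\frac1\delta.$$

Since $\Lambda(x)$ is a graph Laplacian, $0\preceq\Lambda(x)\preceq(2/\delta)I$. For $v\in H_0$, (18) gives

$$v^\top L^\delta v\ge\frac{q\|v\|^2}{\tau_1(h)+2\delta}.$$

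We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Suppose that independent positive semidefinite matrices of size at most $k$ have norm at most $b$, and that their sum has mean $I$. Then the sum lies between $(1-\theta)I$ and $(1+\theta)I$, except with probability at most $2ke^{-\theta^2/(3b)}$.

Apply this on $H_0$ to $N^{-1}(L^\delta)^{-1/2}\Lambda(X_n)(L^\delta)^{-1/2}$, and on $\mathbb R^k$ to $N^{-1}(P^\delta)^{-1}\operatorname{diag}\pi(X_n)$. In both cases we may take $b=2(2+\tau_1(h)/\delta)/(qN)$. With probability at least $1-\eta$,

$$(1-\theta)L^\delta\preceq\widehat L\preceq(1+\theta)L^\delta,\qquad(1-\theta)P^\delta\preceq\widehat P\preceq(1+\theta)P^\delta.$$

On this event the sampled graph is connected, and the min–max principle gives

$$\frac{1-\theta}{1+\theta}\widehat\tau_j\le\tau_j(\psi)\le\frac{1+\theta}{1-\theta}\widehat\tau_j.$$

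Combining this with (18) and the deterministic bound (6) proves the theorem. □

## B DETAILED RELATED WORK

**Stability of transport.** Variance inequalities bound the displacement of a potential when its target changes (Delalande & Mérigot, 2023; Letrouit & Mérigot, 2026). Sharp Wasserstein stability estimates for potentials or maps appear in OpenAI (2026), Letrouit & Manole (2026), and Ruan (2026). Han & Zhu (2026) develop a Bochner method based on second variations, and González-Sanz & Sheng (2024) linearize the transport equation for regular densities and domains. Our theorem takes a bound on the potentials as its input and controls the Hessian spectrum.

**Other spectral continuity results.** The closest analogue is the Hilbert–Brunn–Minkowski operator of a convex body (Kolesnikov & Milman, 2022). Hu & Ivaki (2026) study continuity of the corresponding centro-affine spectral gap for polytopes. For Voronoi diagrams, (3) is the two-point finite volume Laplacian, whose convergence under mesh refinement is studied by Eymard et al. (2000) and Bou-Rabee & Gwynne (2024). Divol (2026) proves spectral stability for kernel Laplacians on metric measure spaces. We know of no earlier comparison of two arbitrary Laguerre spectra with a universal constant, or of a characterization of the sources for which one holds.

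**Convex measures.** Condition (B) describes the class of $(-1)$-concave measures in Borell (1975). Caplin & Nalebuff (1991) use the same exponent to obtain convexity of reciprocal market shares, which are cell masses in our terminology. The inclusion between interpolated cells is also used by Anonymous (2026, Appendix A.3). The weighted segments in Appendix A.4 are the needles of Lovász & Simonovits (1993). The new steps here are the derivative estimate (13) and the three-cell test that recovers Borell's condition from the spectrum.
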